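# Keep to the Corridor! A Short Proof for Finding Bounds in Average-energy Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a lower-bounded average-energy game, a player has to keep the sum of the integer weights along a play in a finite arena non-negative, and its long-run average below a threshold. Larsen, Laursen, and Zimmermann showed that the existence of a sufficient threshold is decidable in doubly-exponential time. Their proof reduces the question to one about capacities, which is then answered by a theorem on multiweighted energy games.

We give a short direct proof whose only outside ingredient is König's Lemma. It shows more: if some threshold suffices, then the energy level can be kept between $0$ and $2nW$, where $n$ is the number of vertices and $W$ the largest absolute weight. Hence the problem is solvable in pseudo-polynomial time. As a by-product, using standard facts on energy games, we show that it is equivalent to solving mean-payoff games under polynomial-time Turing reductions.

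## 1 Introduction

A controller that manages a battery or a tank can be modeled as a player in an infinite game on a weighted graph. Player 0, the controller, and Player 1, its environment, move a token along the edges, and each weight records how much of the resource is gained or spent. The sum of the weights seen so far is the energy level. Player 0 must never let it become negative, and she would also like it to be small on average.

As an example, take the arena with edges

$$v_0 \xrightarrow{+3} v_1,\qquad v_1 \xrightarrow{-1} v_0,\qquad v_1 \xrightarrow{-2} v_2,\qquad v_0 \xrightarrow{-2} v_2,\qquad v_2 \xrightarrow{0} v_0,$$

where the play starts in $v_0$, the only vertex of Player 0. If she always moves to $v_1$, the energy level is never negative, but it tends to infinity. If she always moves to $v_2$, it is bounded from above, but becomes negative. She can combine the two strategies by moving to $v_1$ when the level is at most one and to $v_2$ otherwise. Then the level stays between zero and four.

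Larsen, Laursen, and Zimmermann [12] asked whether Player 0 can bound the long-run average by *some* threshold while keeping the level non-negative. Their main theorem places this problem in 2ExpTime. The proof has two parts. First, a strategy that bounds the average is turned into one that bounds the level, by repeatedly replacing the history with a representative whose next peak is as low as possible. This gives no estimate of the resulting bound. Second, the existence of a bound on the level is decided by a result of Juhl, Larsen, and Raskin [9], which supplies the algorithm and its running time.

**Our contribution.** We replace both parts by one elementary argument, which shows that the example is typical. Cut the tree of a winning strategy as soon as a vertex is repeated with the same energy level. What remains is finite, so every vertex in it has a lowest and a highest occurrence. Copying the moves made at the lowest occurrences never loses more than $(n-1)W$ energy. Copying those made at the highest occurrences never gains more than $(n-1)W$. Switching between the two at level $nW$ keeps the level in $[0,2nW]$, and whether this can be done is a finite safety game.

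The full proof is in Section 3. It uses no determinacy theorem and no earlier result on energy games, and it gives ExpTime in place of 2ExpTime. Section 4, which is not needed for this, addresses the exact complexity, a question left open in [12].

**Related work.** Average-energy games with bounds on the energy level were studied systematically in [3]. With only a lower bound and a *given* threshold, they are in 2ExpTime and ExpSpace-hard [2]. Jurdziński, Lazić, and Schmitz [10] prove pseudo-polynomial bounds for energy and bounding games in every fixed dimension, using first-cycle games over perfect half-spaces. Their results offer another, much longer, route to a pseudo-polynomial capacity, so we claim no priority for the running time as such.

The individual devices we use are known. Cutting a strategy at a repetition goes back to Ehrenfeucht and Mycielski [7] and underlies the self-covering trees of [4]. König's Lemma is also used in [12], to bound peaks. Playing as after the history of least energy is a standard way to obtain positional strategies in energy games, and our floors are the progress measures of [5]. Closest to Lemma 2 is the work of Hunter and Raskin [8], who keep a mean payoff inside an interval by alternating between two positional strategies according to the sign of a counter. Switching at fixed energy levels also occurs in [6, 10]. What shortens the proof here is that both positional strategies can be read off one finite part of the given winning strategy, on a common set of vertices.

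## 2 Definitions

We follow the notation of [12]. An *arena* $\mathcal A=(V,V_0,V_1,E,v_I)$ is a finite directed graph $(V,E)$ in which every vertex has a successor, together with a partition of $V$ into the vertices $V_0$ of Player 0 and $V_1$ of Player 1, and an initial vertex $v_I$. A *play* is an infinite path starting in $v_I$, and a *play prefix* is a finite one.

A *strategy* $\sigma$ for Player 0 assigns to each play prefix ending in $V_0$ a successor of its last vertex. A play or play prefix is *consistent* with $\sigma$ if all its moves from $V_0$ are those chosen by $\sigma$. Every consistent play prefix extends to a consistent play. Player 0 *wins* the game $(\mathcal A,\mathrm{Win})$, where $\mathrm{Win}\subseteq V^\omega$, if she has a strategy all of whose consistent plays lie in $\mathrm{Win}$.

A *weight function* is a map $w\colon E\to\mathbb Z$, encoded in binary. We write $n=|V|$ and let $W$ be the largest absolute weight, with $W=1$ if all weights are zero. *Pseudo-polynomial* means polynomial in $n$ and $W$. The *weight* of a finite path is the sum of its edge weights. The weight of a play prefix $x$ is called its *energy level* $\mathrm{EL}(x)$, so the initial level is zero. The *configuration* of $x$ is the pair consisting of its last vertex and its energy level.

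## 3 Finding Bounds via Corridors

In this section, we prove the main theorem of [12] in a stronger form. Three objectives occur, where $\mathit{cap},t\in\mathbb N$.

- $\mathsf{Energy_L}(w)$ contains the plays $v_0v_1\cdots$ with $\mathrm{EL}(v_0\cdots v_i)\ge 0$ for all $i$.
- $\mathsf{Energy_{LU}}(w,\mathit{cap})$ contains those with $0\le \mathrm{EL}(v_0\cdots v_i)\le \mathit{cap}$ for all $i$.
- $\mathsf{AvgEnergy_L}(w,t)$ contains the plays in $\mathsf{Energy_L}(w)$ with
$$\limsup_{m\to\infty}\frac1m\sum_{i=0}^{m-1}\mathrm{EL}(v_0\cdots v_i)\le t .$$

**Problem 1.** Existence of a threshold.
**Input:** An arena $\mathcal A$ and a weight function $w$.
**Question:** Is there a $t\in\mathbb N$ such that Player 0 wins $(\mathcal A,\mathsf{AvgEnergy_L}(w,t))$?

**Theorem 1.** *Player 0 wins $(\mathcal A,\mathsf{AvgEnergy_L}(w,t))$ for some $t\in\mathbb N$ if, and only if, she wins $(\mathcal A,\mathsf{Energy_{LU}}(w,2nW))$. Problem 1 is solvable in pseudo-polynomial time. In particular, it is in* ExpTime $\subseteq$ 2ExpTime.

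The proof passes through the following notion. Given $U\subseteq V$ and functions $\ell,h\colon U\to\mathbb N$, call an edge $(v,v')$ with both ends in $U$

- a *floor edge* if $\ell(v)+w(v,v')\ge \ell(v')$, and
- a *ceiling edge* if $h(v)+w(v,v')\le h(v')$.

The triple $(U,\ell,h)$ is a *corridor* if

1. $v_I\in U$ and $\ell(v_I)=0$,
2. every vertex in $U\cap V_0$ has an outgoing floor edge and an outgoing ceiling edge (possibly different ones), and
3. every edge leaving a vertex in $U\cap V_1$ is both a floor edge and a ceiling edge.

First, we obtain a corridor from a winning strategy.

**Lemma 1.** *If Player 0 wins $(\mathcal A,\mathsf{AvgEnergy_L}(w,t))$ for some $t\in\mathbb N$, then there is a corridor.*

*Proof.* Let $\sigma$ be a winning strategy, and let $T$ be the tree of play prefixes that are consistent with $\sigma$ and along which no configuration occurs twice.

An infinite branch of $T$ would be a consistent play with at most $n(t+1)$ positions whose level lies in $\{0,\dots,t\}$. As its levels are non-negative, all its other positions would have level at least $t+1$. Its long-run average would then exceed $t$, although $\sigma$ is winning. So $T$ has no infinite branch. Since $T$ is finitely branching, it is finite by König's Lemma [11].

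Let $U$ be the set of last vertices of prefixes in $T$. For $v\in U$, let $\ell(v)$ be the least and $h(v)$ the greatest energy level of a prefix in $T$ ending in $v$. These numbers are non-negative, and $\ell(v_I)=0$ because the one-vertex prefix $v_I$ is in $T$.

Now let $x\in T$ end in $v$, and let $xv'$ be consistent with $\sigma$. Either $xv'\in T$, or its configuration already occurs along $x$. In both cases, some prefix in $T$ has the same configuration as $xv'$. Thus $v'\in U$ and
$$\ell(v')\le \mathrm{EL}(x)+w(v,v')\le h(v').$$
If $x$ is chosen with $\mathrm{EL}(x)=\ell(v)$, then $(v,v')$ is a floor edge. If $x$ is chosen with $\mathrm{EL}(x)=h(v)$, then it is a ceiling edge. For $v\in V_0$ this applies to $v'=\sigma(x)$, and for $v\in V_1$ it applies to every successor $v'$. Hence $(U,\ell,h)$ is a corridor. ∎

The values of $\ell$ and $h$ depend on $\sigma$ and may be huge. The next lemma shows that their size is irrelevant.

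**Lemma 2.** *If there is a corridor, then Player 0 wins $(\mathcal A,\mathsf{Energy_{LU}}(w,2nW))$.*

*Proof.* Let $(U,\ell,h)$ be a corridor. Summing the defining inequalities, a path of floor edges from $u$ to $u'$ has weight at least $\ell(u')-\ell(u)$. So its weight is non-negative if it is a cycle or starts in $v_I$. Deleting cycles from a path of floor edges therefore does not increase its weight, and it leaves at most $n-1$ edges. In the same way, cycles of ceiling edges have non-positive weight, and deleting them does not decrease the weight of a path. We obtain:

(a) A path of floor edges has weight at least $-(n-1)W$, and at least $0$ if it starts in $v_I$.

(b) A path of ceiling edges has weight at most $(n-1)W$.

Call an energy level *low* if it is at most $nW$, and *high* otherwise. Player 0 takes a floor edge when the current level is low, and a ceiling edge when it is high. By the definition of a corridor, she can always do so and the play stays in $U$. Whoever moves, the edge taken at a low level is a floor edge, and the edge taken at a high level is a ceiling edge.

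Let $v_0v_1\cdots$ be a resulting play, with levels $c_0,c_1,\dots$, and fix a position $k$. Let $j\le k$ be minimal such that $c_j,\dots,c_k$ are all low or all high.

- Suppose they are low. Then $c_k\le nW$, and $v_j\cdots v_k$ is a path of floor edges. If $j=0$, then $c_k\ge0$ by (a). Otherwise $c_{j-1}$ is high, so $c_j>(n-1)W$, and (a) gives $c_k>0$.
- Suppose they are high. Then $c_k>0$, and $v_j\cdots v_k$ is a path of ceiling edges. As $c_0=0$ is low, we have $j>0$ and $c_{j-1}$ is low. So $c_j\le (n+1)W$, and (b) gives $c_k\le 2nW$.

In both cases, $0\le c_k\le 2nW$. ∎

*Proof of Theorem 1.* Lemmas 1 and 2 give one direction of the equivalence. For the other, levels in $[0,2nW]$ have long-run average at most $t=2nW$.

It remains to solve the safety game $(\mathcal A,\mathsf{Energy_{LU}}(w,2nW))$, which is done as usual. The successors of a pair $(v,c)$ are the pairs $(v',c+w(v,v'))$ with $(v,v')\in E$. Start with $S=V\times\{0,\dots,2nW\}$. As long as possible, delete from $S$ a pair $(v,c)$ such that either $v\in V_0$ and no successor is in $S$, or $v\in V_1$ and some successor is not in $S$.

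If $(v_I,0)$ survives, then Player 0 wins by staying in $S$. Conversely, if she has a winning strategy, then no configuration of a prefix consistent with it can be the first such configuration to be deleted, so $(v_I,0)$ survives. As $S$ initially has $n(2nW+1)$ elements, the procedure takes time polynomial in $n$ and $W$. ∎

A bound on the level also bounds the average, so the equivalence shown in [12] follows as well.

**Corollary 1.** *Player 0 wins $(\mathcal A,\mathsf{AvgEnergy_L}(w,t))$ for some $t$ if, and only if, she wins $(\mathcal A,\mathsf{Energy_{LU}}(w,\mathit{cap}))$ for some $\mathit{cap}$. In that case, $t=\mathit{cap}=2nW$ suffices.*

These bounds are optimal up to a constant factor. For even $n$, consider a cycle of $n/2$ edges of weight $W$ followed by $n/2$ edges of weight $-W$. Its only play reaches level $nW/2$ and has average $nW/4$. Note also that our strategy need not meet the original threshold $t$. This cannot be avoided, as meeting a given threshold may require doubly-exponential energy levels [2].

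## 4 Finding Corridors via Energy Games

In this section, we show that corridors also determine the complexity of Problem 1. By *solving energy games* we mean deciding whether Player 0 wins $(\mathcal A,\mathsf{Energy_L}(w))$. We use two known facts.

- Solving energy games is in $\mathrm{NP}\cap\mathrm{coNP}$ and is polynomial-time equivalent to solving mean-payoff games [1].
- If Player 0 can keep the energy level non-negative from some initial level, then she can do so from initial level $nW$ [5].

**Theorem 2.** *Problem 1 is equivalent to solving energy games, and hence mean-payoff games, under polynomial-time Turing reductions. In particular, it is in $\mathrm{NP}\cap\mathrm{coNP}$.*

*Proof.* For $U\subseteq V$, $f\in\{w,-w\}$, and $v\in U$, let $\mathrm{cr}_{U,f}(v)$ be the least $c\in\mathbb N$ such that Player 0, starting in $v$, can keep the play in $U$ and keep $c$ plus the accumulated $f$-weight non-negative. It is $\infty$ if there is no such $c$.

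To compute with these values, turn the vertices outside $U$ into sinks with a self-loop of weight $-1$. This shows that a finite value is at most $nW$. It also shows that "$\mathrm{cr}_{U,f}(v)\le c$" can be tested by solving one energy game, with a fresh initial edge of weight $c$. If $\mathrm{cr}_{U,f}(v)$ is finite, then looking at the first move of a witnessing strategy gives
$$v'\in U\quad\text{and}\quad \mathrm{cr}_{U,f}(v)+f(v,v')\ge \mathrm{cr}_{U,f}(v')\tag{1}$$
for some successor $v'$ if $v\in V_0$, and for all successors $v'$ if $v\in V_1$.

The algorithm adapts Algorithm 2 of [8]. Start with $U=V$, and repeatedly delete a vertex $v$ for which $\mathrm{cr}_{U,w}(v)$ or $\mathrm{cr}_{U,-w}(v)$ is infinite. When none is left to delete, accept if $v_I\in U$ and $\mathrm{cr}_{U,w}(v_I)=0$. This solves $O(n^2)$ energy games.

If the algorithm accepts, then $(U,\ \mathrm{cr}_{U,w},\ nW-\mathrm{cr}_{U,-w})$ is a corridor by (1). Conversely, let $(U',\ell,h)$ be a corridor. As long as $U'\subseteq U$, following floor edges gives $\mathrm{cr}_{U,w}(v)\le\ell(v)$ for all $v\in U'$, and following ceiling edges gives $\mathrm{cr}_{U,-w}(v)\le\max h$. So no vertex of $U'$ is ever deleted, and the algorithm accepts. By Lemmas 1 and 2, it decides Problem 1. Membership in $\mathrm{NP}\cap\mathrm{coNP}$ follows, as this class is closed under polynomial-time Turing reductions.

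For the reverse reduction, we let Player 0 discard energy, as in the lossy arenas of [10]. Given an energy game, add for each $v$ a Player 0 vertex $\hat v$ with a self-loop of weight $-1$ and an edge to $v$ of weight $0$. Redirect every original edge $(u,v)$ to $\hat v$, keeping its weight.

Suppose Player 0 wins the energy game. In the new arena, she follows edges satisfying (1) for $U=V$ and $f=w$, and at $\hat v$ she lowers the level to $\mathrm{cr}_{V,w}(v)$. This keeps the level in $[0,(n+1)W]$, so the average is bounded. Conversely, a strategy that keeps the level non-negative in the new arena never stays in an added self-loop forever. Simulating it in the original arena omits these loops, which only raises the level, so it wins the energy game. ∎

## 5 Conclusion

We gave a direct proof that the existence of a threshold in a lower-bounded average-energy game is decidable within the time bound of [12], and in fact in pseudo-polynomial time. A finite part of any winning strategy provides a floor and a ceiling, and switching between the two keeps the energy level in $[0,2nW]$. The same structure shows that the problem has the complexity of mean-payoff games. Our argument concerns the existence of a threshold only and does not find the least one. It would be interesting to know whether the algorithm of [2] for a given threshold admits a similarly elementary analysis.
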